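\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\SD}{\mathbb{S}^{D-1}}
\newcommand{\BD}{\mathbb{B}^{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nuD}{\upsilon_D}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Spherical Cauchy Relative Entropy:\\ Constant Laplacian and a Short Proof of the Exact KL Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence of a spherical Cauchy law from the uniform law is a logarithm plus a power series that terminates in even dimensions. Sablica and Hornik proved this with a M\"obius change of variables, a Fourier expansion, a tabulated beta integral, and gamma-function asymptotics. We prove their full theorem with none of these tools and without evaluating any integral over the sphere. As a function of its parameter in the unit ball of $\R^D$, the KL has the constant hyperbolic Laplacian $(D-1)^2$, by the chain rule. The claimed formula has the same Laplacian, by telescoping. Both are radial and vanish at the origin, so they agree. The proof takes about a page and uses only calculus. The same equation shows in a few further lines that the KL per intrinsic dimension increases with the dimension, and gives its limit.
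\end{abstract}

\section{Introduction}
\label{sec:introduction}

A generative model with directional latent codes pays for each code by the KL divergence of its posterior from the uniform law on the sphere. This cost enters every step of training, so a posterior family is most useful when the cost is explicit. \citet{sablica2025} showed that the spherical Cauchy family has this property. In ambient dimension $D\ge2$ and at concentration $0\le\rho<1$, their main theorem gives the divergence as
\begin{equation}
\label{eq:intro}
K_D(\rho)=(D-1)\left[-\log(1-\rho^2)-\sum_{j=1}^{\infty}\frac{(1-D/2)_j}{(D/2)_j}\frac{\rho^{2j}}{j}\right],
\end{equation}
where $(y)_j=y(y+1)\cdots(y+j-1)$ and $(y)_0=1$. It also states that the $j$th term of the sum is $O(j^{-D}\rho^{2j})$, so that the sum converges absolutely even at $\rho=1$.

The existing derivations hold the parameter fixed and integrate over the point of the sphere. We hold the point fixed and differentiate in the parameter. Let $L$ be the hyperbolic Laplacian of the parameter ball, an explicit second-order operator. At every point of the sphere the density $q$ satisfies
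\[
Lq=0,\qquad L(q\log q)=(D-1)^2q.
\]
The logarithm has disappeared from the right side, and what remains is a multiple of a probability density. Averaging therefore gives $LK_D=(D-1)^2$. This equation has only one smooth radial solution that vanishes at the origin, and a telescoping sum shows that \eqref{eq:intro} is that solution.

The theorem is due to Sablica and Hornik, and the differential identities behind our argument are classical in hyperbolic geometry. Our contribution is to show that these identities yield the series directly. Appendix~\ref{app:proofs} proves everything from the formula for the density, including the classical identities and the fact that the density has total mass one.

\section{Related work}
\label{sec:related}

The closest work is the proof of Theorem~2 in \citet{sablica2025}. It starts from the theorem of \citet{kato2020} that a M\"obius map sends the uniform law to the spherical Cauchy law. This turns the KL into the uniform mean of a logarithmic distance. The logarithm is expanded in a Fourier series, the law of the polar angle is derived, and its cosine moments are obtained from a beta integral in \citet[(5.12.6)]{dlmf}. The resulting gamma quotients are converted to Pochhammer symbols, with a separate treatment of the poles in even dimensions. The decay rate comes from the gamma-ratio asymptotic in \citet[(5.11.12)]{dlmf}.

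A second derivation appears in \citet[Section~2.2]{jacimovic2026maxent}, where $-K_D/(D-1)$ arises as a mean Busemann energy. It rests on the evaluation
\begin{equation}
\label{eq:partition}
\E\|U-a\|^{-2\lambda}={}_2F_1\bigl(\lambda,\lambda+1-D/2;D/2;\|a\|^2\bigr)
\end{equation}
for a uniform unit vector $U$, and differentiates the hypergeometric function in $\lambda$ at $\lambda=D-1$. This route computes a whole family of spherical integrals in order to extract one derivative.

Our ingredients come from harmonic analysis. The spherical Cauchy density is the Poisson kernel of the hyperbolic ball, and its harmonicity is textbook material \citep{ahlfors1981,stoll2016}, noted in the statistical setting by \citet{jacimovic2026igo}. Its logarithm is a multiple of a Busemann function, which has unit gradient and constant Laplacian. Averaging a pointwise identity to obtain a radial differential equation is the standard approach to spherical functions \citep{helgason1984,itoh2018}. The link between entropy and the squared gradient of the logarithm of the Poisson kernel is familiar from the entropy theory of Brownian motion \citep{kaimanovich1986}. We borrow these ideas but use no result from these sources. Table~\ref{tab:routes} compares the three derivations.

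\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{Inputs and steps of three derivations of the KL series.}
\label{tab:routes}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}
>{\raggedright\arraybackslash}p{0.36\textwidth}
>{\raggedright\arraybackslash}p{0.37\textwidth}@{}}
\toprule
Derivation & Integration on the sphere & Remaining steps\\
\midrule
Sablica and Hornik & M\"obius pushforward, law of the polar angle, cosine beta integral & Fourier expansion, gamma identities and asymptotics\\
Ja\'cimovi\'c & the family of integrals \eqref{eq:partition} & parameter derivative of ${}_2F_1$\\
This paper & none evaluated & chain rule, telescoping sum, radial uniqueness\\
\bottomrule
\end{tabular}
\end{table}

\section{The spherical Cauchy density}
\label{sec:density}

Fix an integer $D\ge2$ and put $m=D-1$ and $h=D/2$. We write $\SD$ for the unit sphere and $\BD$ for the open unit ball of $\R^D$. The random vector $U$ has the uniform law $\nuD$ on $\SD$.

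\subsection{Distribution and hyperbolic Laplacian}

For a parameter $a\in\BD$ and a point $x\in\SD$, set
\[
\rho=\|a\|,\qquad s=1-\rho^2,\qquad w=\|x-a\|^2.
\]
The spherical Cauchy law $P_a$ has density $q_a(x)=(s/w)^m$ with respect to $\nuD$, and
\[
K_D(\rho)=\KL(P_a\,\|\,\nuD)=\E\bigl[q_a(U)\log q_a(U)\bigr].
\]
Since $\nuD$ is rotation invariant, this expectation is a radial function of $a$, meaning that it depends only on $\rho$. We use the same symbol for a radial function on $\BD$ and for its profile in $\rho$.

All derivatives are taken in the parameter. With the Euclidean gradient $\nabla$ and Laplacian $\Delta$ in $a$, define
\begin{equation}
\label{eq:L}
Lf=\frac{s^2}{4}\,\Delta f+(h-1)\,s\,a^\top\nabla f.
\end{equation}
This is the Laplace-Beltrami operator of the Poincar\'e ball. It is the natural operator for the family, whose Fisher metric is a multiple of the Poincar\'e metric \citep{kato2020}. The proofs need only the formula \eqref{eq:L}.

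\subsection{A pointwise entropy identity}

\begin{lemma}
\label{lem:pointwise}
For each fixed $x\in\SD$, the function $q\colon a\mapsto q_a(x)$ satisfies
\[
Lq=0,\qquad L(q\log q)=m^2q.
\]
\end{lemma}

Both $q$ and $q\log q$ are functions of the single quantity $b=\log(s/w)$. On such functions $L$ acts as the constant-coefficient operator $d^2/db^2-m\,d/db$, and the lemma records its values on $e^{mb}$ and $mb\,e^{mb}$.

\section{Exact KL theory}
\label{sec:kl}

Averaging Lemma~\ref{lem:pointwise} over the sphere leads to
\begin{equation}
\label{eq:poisson}
LK_D=m^2,\qquad K_D(0)=0.
\end{equation}
We solve this equation first by a series and then by an integral.

\subsection{Direct series and coefficient decay}

\begin{theorem}[Sablica and Hornik]
\label{thm:main}
Let $D\ge2$ and $c_j=(1-D/2)_j/(D/2)_j$. For $0\le\rho<1$,
\begin{equation}
\label{eq:main}
K_D(\rho)=(D-1)\left[-\log(1-\rho^2)-\sum_{j=1}^{\infty}c_j\frac{\rho^{2j}}{j}\right].
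\end{equation}
The $j$th term of the sum is $O(j^{-D}\rho^{2j})$, with a constant depending only on $D$, and the sum converges absolutely for $0\le\rho\le1$. If $D$ is even, then $c_j=0$ for all $j\ge D/2$.
\end{theorem}

Up to a common factor $s$, the operator $L$ sends $\rho^{2j}$ to a combination of $\rho^{2j-2}$ and $\rho^{2j}$. The Pochhammer ratios are the coefficients for which neighboring terms cancel. The decay has an equally elementary source. The numbers $D/2$ and $1-D/2$ differ by the integer $D-1$, so for large $j$ all but $D-1$ factors in the denominator of $c_j$ cancel against the numerator.

\subsection{Integral representation and dependence on dimension}

The next result is not needed for the theorem. It shows that \eqref{eq:poisson} also replaces the separate hypergeometric representation that Sablica and Hornik use to compare dimensions.

\begin{corollary}
\label{cor:dimension}
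Let $0<\rho<1$, $r=2\operatorname{atanh}\rho$, and $\tau(y)=y/\sqrt{1+y^2}$. Then
\begin{equation}
\label{eq:integral}
\frac{K_D(\rho)}{D-1}=\int_0^r\!\int_0^1\tau\bigl(v^{1/(D-1)}\sinh t\bigr)\,dv\,dt.
\end{equation}
Consequently $K_D(\rho)/(D-1)$ is positive and strictly increasing in $D$, and its limit as $D\to\infty$ is $\log\bigl((1+\rho^2)/(1-\rho^2)\bigr)$.
\end{corollary}

The dimension enters the integral only through $v^{1/(D-1)}$, which increases to one. This recovers the monotonicity in Proposition~9 of \citet{sablica2025}, the large-dimensional limit in their Proposition~8, and the upper envelope in their Proposition~11.

\section{Discussion}
\label{sec:discussion}

The spherical Cauchy KL is characterized by one Poisson equation with a constant right side. The coefficients of its series, their termination in even dimensions, and the growth of the KL with dimension all follow from that equation. The M\"obius transport is still the natural way to sample from the family, but the regularizer can be derived without it.

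\begin{thebibliography}{99}

\bibitem[Ahlfors(1981)]{ahlfors1981}
L.~V. Ahlfors.
\emph{M\"obius Transformations in Several Dimensions}.
School of Mathematics, University of Minnesota, 1981.

\bibitem[Helgason(1984)]{helgason1984}
S.~Helgason.
\emph{Groups and Geometric Analysis}.
Academic Press, 1984.

\bibitem[Itoh and Satoh(2018)]{itoh2018}
M.~Itoh and H.~Satoh.
Harmonic Hadamard manifolds and Gauss hypergeometric differential equations.
arXiv:1808.00625, 2018.

\bibitem[Ja\'cimovi\'c(2026a)]{jacimovic2026igo}
V.~Ja\'cimovi\'c.
Information-geometric optimization on spheres.
arXiv:2606.07588, 2026a.

\bibitem[Ja\'cimovi\'c(2026b)]{jacimovic2026maxent}
V.~Ja\'cimovi\'c.
Maximum entropy probability distributions on spheres with fixed mean Busemann function and holomorphic-information-geometric model of cognition.
arXiv:2609.20410, 2026b.

\bibitem[Kaimanovich(1986)]{kaimanovich1986}
V.~A. Kaimanovich.
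Brownian motion and harmonic functions on covering manifolds. An entropy approach.
\emph{Soviet Mathematics Doklady}, 33:812--816, 1986.

\bibitem[Kato and McCullagh(2020)]{kato2020}
S.~Kato and P.~McCullagh.
Some properties of a Cauchy family on the sphere derived from the M\"obius transformations.
\emph{Bernoulli}, 26(4):3224--3248, 2020.

\bibitem[Olver et~al.(2010)]{dlmf}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors.
\emph{NIST Handbook of Mathematical Functions}.
Cambridge University Press, 2010.

\bibitem[Sablica and Hornik(2025)]{sablica2025}
L.~Sablica and K.~Hornik.
Spherical Cauchy variational autoencoders: Heavy angular tails and exact KL evaluation.
arXiv:2506.21278, 2025.

\bibitem[Stoll(2016)]{stoll2016}
M.~Stoll.
\emph{Harmonic and Subharmonic Function Theory on the Hyperbolic Ball}.
Cambridge University Press, 2016.

\end{thebibliography}

\appendix

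\section{Proofs}
\label{app:proofs}

Recall that $h=D/2$, $m=2h-1$, $s=1-\rho^2$, and $w=\|x-a\|^2$.

\subsection{The pointwise identity}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Differentiation in $a$ gives
\begin{align*}
\nabla\log s&=-\frac{2a}{s}, & \Delta\log s&=-\frac{4h}{s}-\frac{4\rho^2}{s^2},\\
\nabla\log w&=\frac{2(a-x)}{w}, & \Delta\log w&=\frac{4(h-1)}{w}.
\end{align*}
Since $\|x\|=1$, we have $2a^\top(a-x)=w-s$. Substituting in \eqref{eq:L},
\begin{align}
L\log s&=-hs-\rho^2-2(h-1)\rho^2=(h-1)s-m,\label{eq:logs}\\
L\log w&=(h-1)s\left(\frac{s}{w}+\frac{w-s}{w}\right)=(h-1)s.\notag
\end{align}
Hence $b=\log s-\log w$ satisfies $Lb=-m$. It also satisfies
\[
\frac{s^2}{4}\|\nabla b\|^2
=\Bigl\|a+\frac{s}{w}(a-x)\Bigr\|^2
=\rho^2+\frac{s(w-s)}{w}+\frac{s^2}{w}=1.
\]
By the chain rule, for every smooth $\varphi$,
\[
L\bigl(\varphi(b)\bigr)=\varphi''(b)\,\frac{s^2}{4}\|\nabla b\|^2+\varphi'(b)\,Lb=\varphi''(b)-m\varphi'(b).
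\]
This is $0$ for $\varphi(b)=e^{mb}=q$, and it is $m^2e^{mb}$ for $\varphi(b)=mb\,e^{mb}=q\log q$.
\end{proof}

\subsection{The direct series}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a smooth radial function $f$ on $\BD$ and $0<\rho<1$, we have $\Delta f=f''+mf'/\rho$ and $a^\top\nabla f=\rho f'$, so
\begin{equation}
\label{eq:radial}
Lf=\frac{s^{D}}{4\rho^{m}}\bigl(\rho^{m}s^{2-D}f'\bigr)'.
\end{equation}
If $Lf=0$, then $\rho^ms^{2-D}f'$ is constant, and letting $\rho\to0$ shows that it is zero. Thus \emph{a smooth radial function with $Lf=0$ is constant}.

The function $q_a(x)$ is smooth and positive on $\BD\times\SD$, and the sphere is compact. The radial functions $\E\,q_a(U)$ and $K_D$ are therefore smooth on $\BD$, and $L$ may be applied under the expectation. At $a=0$ they equal $1$ and $0$, because $q_0=1$. The first identity of Lemma~\ref{lem:pointwise} now shows that $\E\,q_a(U)=1$ for all $a$. The second gives $LK_D=m^2\,\E\,q_a(U)=m^2$, which proves \eqref{eq:poisson}.

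We next bound the coefficients. Since $1-h+m=h$, the product $(1-h)_{j+m}$ equals both $(1-h)_j\,(j+1-h)_m$ and $(1-h)_m\,(h)_j$. Hence
\[
c_j=\frac{(1-h)_m}{(j+1-h)_m}=O(j^{-m}),\qquad j\ge h.
\]
So $c_j/j=O(j^{-D})$, and $S=\sum_{j\ge1}c_j\rho^{2j}/j$ converges absolutely for $0\le\rho\le1$. For even $D$ the numerator $(1-h)(2-h)\cdots(h-1)$ contains the factor zero, which gives the termination.

As a power series in $\|a\|^2$, the function $S$ is smooth on $\BD$ and may be differentiated termwise. From \eqref{eq:L} and $\Delta\rho^{2j}=4j(j-1+h)\rho^{2j-2}$,
\[
L\bigl(\rho^{2j}/j\bigr)=s\bigl[(j-1+h)\rho^{2j-2}-(j+1-h)\rho^{2j}\bigr].
\]
By definition $c_0=1$ and $(j-1+h)c_j=(j-h)c_{j-1}$, so for $\rho<1$ the sum telescopes,
\[
LS=s\sum_{j=1}^{\infty}\bigl[(j-h)c_{j-1}\rho^{2j-2}-(j+1-h)c_j\rho^{2j}\bigr]=(1-h)s.
\]
Adding \eqref{eq:logs} gives $L(\log s+S)=-m$. By \eqref{eq:poisson}, the smooth radial function $f=K_D+m(\log s+S)$ has $Lf=0$ and $f(0)=0$. It therefore vanishes identically, which is \eqref{eq:main}.
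\end{proof}

\subsection{Dependence on dimension}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
With $\rho=\tanh(r/2)$ we have $dr=2\,d\rho/s$, $\sinh r=2\rho/s$, and $\cosh r=(1+\rho^2)/s$. Put $k(r)=K_D(\rho)/m$. By \eqref{eq:radial}, equation \eqref{eq:poisson} becomes $(k'\sinh^m r)'=m\sinh^m r$. Hence, for $t>0$,
\[
k'(t)=m\int_0^t\left(\frac{\sinh u}{\sinh t}\right)^m du=\int_0^1\tau\bigl(v^{1/m}\sinh t\bigr)\,dv.
\]
Here we substituted $v=(\sinh u/\sinh t)^m$, for which $mv\,du=\tanh u\,dv=\tau(\sinh u)\,dv$. Integrating from $k(0)=0$ proves \eqref{eq:integral}. For $t>0$ and $0<v<1$, the integrand is positive and increases strictly with $m$ to $\tau(\sinh t)=\tanh t$. By monotone convergence, $k(r)$ increases strictly with $m$ to $\int_0^r\tanh t\,dt=\log\cosh r$, which is the stated limit.
\end{proof}

\end{document}
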